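# A SHORT PROOF OF DUALITY IN CONVEX FRACTIONAL MINIMAX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two duality theorems of Chandra and Kumar for minimizing $\max_{y\in Y} f(x,y)/h(x,y)$ under the constraints $g(x)\le 0$ are proved from first principles. Here $Y$ is compact, $f$, $-h$ and $g$ are convex and differentiable in $x$, and $f\ge0$, $h>0$ at feasible points. A minimizer with linearly independent active constraint gradients is assumed, and only continuity is required in $y$. One application of Radon's lemma to a minimal closed set of inequalities leaves at most $n+1$ of them, where $n$ is the dimension of $x$. Derivatives are taken only after this reduction.

2020 *Mathematics subject classification*: 90C32, 90C46, 90C47.

## 1. Introduction

Optimality conditions for minimax problems with a compact parameter set were given by Schmitendorf [17, 18] and used by Tanimoto [19] to obtain duality in the convex case. Yadav and Mukherjee [21] proposed a dual for fractional objectives. Chandra and Kumar [5] showed that it needed repair and proved duality for two replacements; for subsequent work see [12] and [13]. The hard part of their theorems is the existence of multipliers supported on at most $n+1$ parameter values, which they quote from [17].

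There are two standard ways to prove this existence for convex data. One differentiates a maximum of infinitely many functions, as in Valadier [20] and Hiriart-Urruty and Lemaréchal [9, Section VI.4.4]; see [4] for recent developments. The other first passes to a finite subproblem by a theorem of Helly type, as in Klee [10], Levin [11], Ben-Tal, Ben-Israel and Rosinger [2] and Borwein [3]; see also Drezner [7] for finite families. This second line of work is the closest to ours, and the finite reduction used below is known from it.

The aim of this note is a complete proof of both theorems of [5] that needs neither the derivative of a maximum nor Helly's theorem. We express optimality as the inconsistency of a system of strict convex inequalities, take a minimal closed inconsistent subsystem, and observe that it cannot have $n+2$ members. The ingredients are borrowed. Clearing the denominator is the device of Dinkelbach [6], the choice of a minimal closed set is modelled on Ransford's proof [15] of the Bishop–Stone–Weierstrass theorem, and the count is the key step in Radon's proof [14] of Helly's theorem. Our contribution is to apply that step directly to the minimal set, which removes the induction, approximation and passage to the limit of the Helly route.

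Section 2 states the problem and proves the two elementary facts about finitely many vectors that we use. Section 3 contains the duality theorems and a comparison of proofs, and Section 4 records some special cases. The notation is that of [5].

## 2. Problem Formulation and Preliminaries

Let $Y\subset R^m$ be nonempty and compact, and let $J=\{1,\dots,p\}$. Given $f,h:R^n\times Y\to R$ and $g_j:R^n\to R$ for $j\in J$, put $X=\{x: g_j(x)\le0 \text{ for all } j\in J\}$. We assume throughout that

* $f(\cdot,y)$, $-h(\cdot,y)$ and $g_j$ are convex and differentiable for all $y\in Y$ and $j\in J$;
* $f(x,\cdot)$ and $h(x,\cdot)$ are continuous on $Y$ for all $x\in R^n$;
* $f\ge0$ and $h>0$ on $X\times Y$.

These assumptions are implied by those of [5], where $f$ and $h$ are differentiable in $(x,y)$ jointly. All gradients are taken in $x$. The primal problem is

$$\text{(P)}\qquad \min_{x\in X}F(x),\qquad F(x)=\sup_{y\in Y}\frac{f(x,y)}{h(x,y)}.$$

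Write $J(x)=\{j\in J:g_j(x)=0\}$, and let $Y(x)\subset Y$ be the set on which the supremum is attained. It is nonempty for $x\in X$. Outside $X$ the ratio may be undefined, and our proofs hold whatever convention is then adopted for $Y(x)$.

The set $K$ consists of the triplets $(s,t,y)$ in which $1\le s\le n+1$, $t\in R^s_+$, $\sum_i t_i=1$, and $y=(y_1,\dots,y_s)$ has all its entries in $Y(x)$ for some $x\in R^n$.

**THEOREM 2.1** (Radon [14]). *Any list $x_1,\dots,x_{n+2}$ of points of $R^n$, repetitions allowed, can be split into two groups whose convex hulls meet.*

PROOF. The $n+1$ linear equations $\sum_i\alpha_ix_i=0$, $\sum_i\alpha_i=0$ have a nonzero solution. Divide the identity $\sum_{\alpha_i>0}\alpha_ix_i=\sum_{\alpha_i\le0}|\alpha_i|x_i$ by the positive number $\sum_{\alpha_i>0}\alpha_i=\sum_{\alpha_i\le0}|\alpha_i|$. ∎

**THEOREM 2.2** (Gordan [8]). *Let $(a_z)$ be a finite family in $R^n$ such that for every $d\in R^n$ some $a_z^Td\ge0$. Then $0$ is a convex combination of the $a_z$.*

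PROOF. Let $w$ be a point of least norm in their convex hull. Since $|w+\tau(a_z-w)|^2\ge|w|^2$ for $0\le\tau\le1$, we have $a_z^Tw\ge|w|^2$ for every $z$. The hypothesis with $d=-w$ now gives $w=0$. ∎

## 3. Duality

For $(s,t,y)\in K$, $\mu\in R^p_+$ and $v\in R$, we abbreviate

$$N(x)=\sum_{i=1}^s t_if(x,y_i)+\sum_{j=1}^p\mu_jg_j(x),\qquad M(x)=\sum_{i=1}^s t_ih(x,y_i),\qquad L=N-vM.$$

The two models below are those of [5]. In both, $\sup\emptyset=-\infty$.

**MODEL I.** The set $H_1(s,t,y)$ consists of the $(x,\mu,v)\in R^n\times R^p_+\times R$ for which $y_1,\dots,y_s\in Y(x)$ and

$$\sum_{i=1}^s t_i\big(\nabla f(x,y_i)-v\nabla h(x,y_i)\big)+\sum_{j=1}^p\mu_j\nabla g_j(x)=0,\tag{1}$$

$$\sum_{i=1}^s t_i\big(f(x,y_i)-vh(x,y_i)\big)\ge0,\qquad \sum_{j=1}^p\mu_jg_j(x)\ge0.\tag{2}$$

The first dual is

$$\text{(D1)}\qquad \max_{(s,t,y)\in K}\ \sup_{(x,\mu,v)\in H_1(s,t,y)} v.$$

**THEOREM 3.1.** *Under the assumptions of Section 2, suppose that $x^*$ solves* (P) *and that the gradients $\nabla g_j(x^*)$, $j\in J(x^*)$, are linearly independent. Put $v^*=F(x^*)$. Then* (D1) *has an optimal solution of the form $(s^*,t^*,\bar y)\in K$, $(x^*,\mu^*,v^*)\in H_1(s^*,t^*,\bar y)$. In particular,* (P) *and* (D1) *both have the value $v^*$.*

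PROOF. Let $Z$ be the disjoint union of $Y$ and the finite discrete set $J$; it is a compact metrizable space. Define

$$\phi_y(x)=f(x,y)-v^*h(x,y)\quad(y\in Y),\qquad \phi_j(x)=g_j(x)\quad(j\in J).$$

Each $\phi_z$ is convex, because $v^*\ge0$, and satisfies $\phi_z(x^*)\le0$. For every $x\in R^n$ the set

$$E(x)=\{z\in Z:\phi_z(x)\ge0\}$$

is compact. It is also nonempty. If $x\notin X$, it contains the index of a violated constraint. If $x\in X$, it contains $Y(x)$, because $F(x)\ge v^*$.

*Reduction to $n+1$ functions.* Call a closed subset of $Z$ a *transversal* if it meets every $E(x)$. Thus $Z$ is a transversal. The intersection of a chain of transversals is again one, because nested nonempty closed subsets of the compact set $E(x)$ have a common point. By Zorn's lemma there is a minimal transversal $S$.

Suppose that $S$ contains $n+2$ distinct points, and give them pairwise disjoint open neighbourhoods $U_1,\dots,U_{n+2}$. By minimality no $S\setminus U_i$ is a transversal, so there are $x_i\in R^n$ with

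$$\phi_z(x_i)<0\quad\text{for all } z\in S\setminus U_i.$$

By Theorem 2.1, split the $x_i$ into two groups whose convex hulls share a point $x$. Any $z\in S$ lies in at most one $U_i$. Hence $\phi_z$ is negative on the whole of one of the two groups, and by convexity $\phi_z(x)<0$. Thus $S$ misses $E(x)$, a contradiction. Therefore $|S|\le n+1$.

*The multipliers.* Let $S_0=\{z\in S:\phi_z(x^*)=0\}$, a subset of $Y(x^*)\cup J(x^*)$. No $d$ satisfies $\nabla\phi_z(x^*)^Td<0$ for all $z\in S_0$. Otherwise the finitely many functions $\phi_z$, $z\in S$, would all be negative at $x^*+\tau d$ for small $\tau>0$, and $S$ would not be a transversal. Theorem 2.2 therefore gives $\lambda_z\ge0$ with sum $1$ such that

$$\sum_{z\in S_0}\lambda_z\nabla\phi_z(x^*)=0.\tag{3}$$

The linear independence hypothesis forces $\sigma=\sum_{z\in S_0\cap Y}\lambda_z>0$. List $S_0\cap Y$ as $\bar y_1,\dots,\bar y_{s^*}$ and put $t_i^*=\lambda_{\bar y_i}/\sigma$. Put $\mu_j^*=\lambda_j/\sigma$ for $j\in S_0\cap J$, and $\mu_j^*=0$ for the other $j$. Then $(s^*,t^*,\bar y)\in K$. At $(x^*,\mu^*,v^*)$, equation (1) follows from (3), and both sums in (2) vanish term by term. So $(x^*,\mu^*,v^*)\in H_1(s^*,t^*,\bar y)$.

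*Optimality.* Conditions (1) and (2) give $\nabla L(x)=0$ and $L(x)\ge0$. It is therefore enough to show that, for all $(s,t,y)\in K$, $\mu\in R^p_+$, $v\in R$ and $x\in R^n$,

$$\nabla L(x)=0\ \text{ and }\ L(x)\ge0\quad\Longrightarrow\quad v\le v^*.\tag{4}$$

Suppose that $v>v^*$. Then $v>0$, so $L$ is convex and its stationary point $x$ minimizes it. Hence $L(x^*)\ge L(x)\ge0$. But $f(x^*,y_i)<vh(x^*,y_i)$ for all $i$ and $g_j(x^*)\le0$ for all $j$, so $L(x^*)<0$. This contradiction proves (4). ∎

**MODEL II.** The set $H_2(s,t,y)$ consists of the $(x,\mu)\in R^n\times R^p_+$ for which $y_1,\dots,y_s\in Y(x)$, the quotient $N/M$ is defined at $x$, and

$$\nabla(N/M)(x)=0,\qquad N(x)\ge0.$$

The second dual is

$$\text{(D2)}\qquad \max_{(s,t,y)\in K}\ \sup_{(x,\mu)\in H_2(s,t,y)}\frac{N(x)}{M(x)}.$$

**THEOREM 3.2.** *Under the hypotheses of Theorem 3.1, the $(s^*,t^*,\bar y)$ and $\mu^*$ constructed above satisfy $(x^*,\mu^*)\in H_2(s^*,t^*,\bar y)$ and form an optimal solution of* (D2)*. The problems* (P) *and* (D2) *both have the value $v^*$.*

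PROOF. Whenever $M(x)\ne0$ and $v=N(x)/M(x)$, we have

$$L(x)=0,\qquad \nabla L(x)=M(x)\,\nabla(N/M)(x).\tag{5}$$

By (4), every feasible point of (D2) therefore has value at most $v^*$. For the data constructed above, $M(x^*)>0$ and $L(x^*)=0$, so $N(x^*)=v^*M(x^*)\ge0$. Since also $\nabla L(x^*)=0$, (5) shows that $(x^*,\mu^*)$ is feasible, and its value is $v^*$. ∎

REMARK 1. The other routes to the multipliers require the following steps, which are absent here.

* Differentiating the maximum, as in [9], requires an interchange of the directional derivative with a maximum over an infinite set. One must also prove that the active gradients form a compact set, and use Carathéodory's theorem to obtain the bound $n+1$. Here at most $n+1$ gradients enter the construction, and their dependence on $y$ plays no part.
* Helly's theorem does not apply directly to the infinitely many open sets $\{\phi_z<0\}$. One can replace them by compact subsets, select $n+1$ indices at each level of approximation, and pass to a limit in $Z^{n+1}$. The usual proof of Helly's theorem itself adds an induction and a compactness argument to Radon's step. Here the choice of $S$ and one use of Radon's step replace all of this.

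In addition, the implication (4) takes the place of the four chains of inequalities in [5]. It presupposes nothing about the signs of $v$ and $M(x)$.

REMARK 2. In both theorems, linear independence may be replaced by Slater's condition that $g_j(x^0)<0$ for some $x^0$ and all $j$. Independence was used only to exclude $\sigma=0$. In that case the convex function $\sum_{j\in S_0\cap J}\lambda_jg_j$ has zero value and zero gradient at $x^*$. It is then nonnegative everywhere, although it is negative at $x^0$.

REMARK 3. Zorn's lemma is only a convenience. Let $V_1,V_2,\dots$ be a base of open sets of $Z$. Start from $Z$, and at stage $k$ delete $V_k$ if what remains is still a transversal. The intersection $S$ of the resulting chain is a transversal. If a proper closed subset $S'$ of $S$ were a transversal, some $V_k$ would meet $S$ and miss $S'$, and this $V_k$ would have been deleted. So $S$ is minimal.

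## 4. Special Cases

(1) For finite $Y$ no topology is needed, since $S$ may be any transversal with the fewest elements. When $Y$ has one point, the theorems concern ordinary fractional programming, and [5] identifies the two models with the duals of Schaible [16] and Bector [1].

(2) Let $f_k$ and $-h_k$ $(1\le k\le m)$ be convex and differentiable, with $f_k\ge0$ and $h_k>0$ on $X$. Take for $Y$ the unit simplex of $R^m$, and put $f(x,y)=\sum_k y_kf_k(x)$ and $h(x,y)=\sum_k y_kh_k(x)$, where $y_k$ now denotes a coordinate. The assumptions on $f$ and $h$ hold, and $F=\max_k f_k/h_k$ on $X$. Thus both theorems cover generalized fractional programming, as in [5].

(3) The bound $s^*\le n+1$ cannot be lowered. Take $Y=\{e_1,\dots,e_n,-(e_1+\dots+e_n)\}$, $f(x,y)=n+x^Ty$, $h=1$ and $g(x)=|x|^2-1$. The points of $Y$ sum to zero, so $F\ge n=F(0)$ and $x^*=0$ is optimal. At this point (1) reads $\sum_i t_iy_i=0$, which requires all $n+1$ points of $Y$.
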